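# Efficient Estimation of Dynamic Treatment Regimes with Competing Risks when Nuisance Parameters Outnumber Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative incidence of an event under a dynamic treatment regime depends on a propensity score and an outcome regression at every visit. For a fixed number of visits, Shah et al. (2026) proved that a one-step estimator is efficient if the product of the two estimation errors is $o_p(n^{-1/2})$ at each visit. In long follow-up, too few subjects leave the regime at any one visit for a visit-specific propensity model to be fitted accurately. We propose a sequentially reweighted estimator whose remainder depends on the *approximation* errors of linear working models, with constants free of the number of visits. The earlier theorem is a special case. With polynomially many visits and evenly spread attrition, each visit may have its own models with order $n/\log n$ parameters, so the total can exceed any fixed power of $n$. The estimator is then efficient if both sets of models are correct, and $\sqrt n$-consistent if either set is. We prove that the order $n/\log n$ is sharp. We also prove that no estimator has the same robustness with logistic propensity models.

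## 1 Introduction

Longitudinal health records are often used to estimate the risk of a clinical event under a dynamic treatment regime (DTR), with death as a competing event. At every visit some subjects deviate from the regime or are lost to follow-up, for reasons that depend on their history. Adjusting for this selection requires a propensity score and a nested outcome regression for each visit.

Doubly robust estimators combine the two sequences of models (Bang and Robins, 2005). Sequentially doubly robust versions were developed by Luedtke et al. (2017) and Rotnitzky et al. (2017), and for competing risks by Díaz et al. (2024). Shah et al. (2026) prove efficiency of a one-step estimator of the cumulative incidence under a DTR. They assume a fixed number of visits, bounded and consistent nuisance estimates from an independent sample, and a product of estimation errors of order $o_p(n^{-1/2})$ at each visit. If nothing is known beyond these error rates, a product condition is unavoidable (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

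The condition becomes restrictive when follow-up is finely divided. Suppose attrition is spread over $k$ visits and each visit has its own models with $p$ coefficients. The usual least squares errors are $\sqrt{p/(nk)}$ for the propensity and $\sqrt{p/n}$ for the regression. Their $k$ products sum to $o(n^{-1/2})$ only if $p=o(\sqrt{n/k})$.

Several methods improve on the product rate by using structure. At a single time point, higher-order influence functions replace estimation errors by approximation errors (Robins et al., 2008; Liu et al., 2017). Bias corrections allow nearly $n^{2/3}$ parameters in logistic propensity models and smooth estimating equations (Su et al., 2023; Lin et al., 2024). Chang and Kuchibhotla (2026) reach $o(n/\log^2n)$ parameters for linear projections. In these results the total number of fitted parameters is smaller than $n$. Bradic et al. (2024) allow more parameters for dynamic treatments, under sparsity. Weights from the additive hazard model of Aalen (1989) allow coefficients to vary freely in time (Satten et al., 2001), for a fixed number of covariates.

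We construct an estimator that allows nearly $n$ parameters *at each visit*, with no sparsity and no smoothness in time. The number of visits enters the dimension condition only through its logarithm. To our knowledge, this is the first efficiency result in that regime. The estimated weights are close to martingales in time. As a result, the noise from many inaccurate fits accumulates in variance and does not create bias.

Section 2 defines the estimator and states its properties. Section 3 gives two lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and Data Structure

We observe $n$ independent and identically distributed subjects. At each time $j=0,\dots,k$ we record, in order, a competing event indicator $Z_j$, an indicator $Y_j$ of the event of interest, covariates $X_j$, a treatment $A_j$, and an indicator $U_j$ of remaining uncensored. Events and censoring are absorbing, and $Y_0=Z_0=0$. For a fixed regime $d$, let $C_j$ indicate that treatment agrees with $d$ through time $j$.

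For $t=1,\dots,k$, we call the decision at time $t-1$ *visit $t$*. Let $H_t$ be the record up to and including $X_{t-1}$. Let $S_t$ indicate that the subject is at risk at visit $t$, meaning free of both events, and compatible and uncensored at all earlier visits. The staying indicator is $J_t=C_{t-1}U_{t-1}$ if $S_t=1$, and $J_t=1$ otherwise. Define
$$
\pi_t=\Pr(J_t=1\mid H_t),\qquad W_t=\prod_{s\le t}\frac{J_s}{\pi_s},\qquad W_0=1 .
$$
Thus $\pi_t$ is the product of the compatibility and censoring propensities. We write $\mathbb P_n$ for the sample average and $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a random variable or the operator norm of a matrix.

### 2.2 Causal Estimand

Fix $\omega_1,\dots,\omega_k\in\{0,1\}$ with $\omega_k=1$, and let $N_t=\omega_tS_tJ_tY_t(1-Z_t)$. Set $G_{k+1}=0$ and
$$
G_t=E(N_t+G_{t+1}\mid H_t,J_t=1),\qquad \psi=E(G_1).
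$$
Each $G_t$ lies in $[0,1]$ and vanishes when $S_t=0$. Under sequential ignorability, positivity and consistency, $\psi$ is the cumulative incidence $\Pr(Y_k^d=1)$ if every $\omega_t=1$. It is the incidence at time $k$ if only $\omega_k=1$. Its nonparametric efficient influence function is (Shah et al., 2026)
$$
\varphi=G_1-\psi+\sum_{t=1}^kW_t\Delta_t,\qquad \Delta_t=J_t(N_t+G_{t+1}-G_t).
$$

### 2.3 Working Models and Assumptions

At each visit the analyst supplies three ingredients.

- Pilot functions $\tilde\pi_t(H_t)$ and $\tilde G_t(H_t)$. They may come from arbitrary learners trained on an independent sample, on which we condition. The *trivial pilots* $\tilde\pi_t=1$ and $\tilde G_t=0$ are allowed.
- A dictionary $x_t=x_t(H_t)$ of at most $n$ features, possibly empty.
- A positive semidefinite penalty matrix $\Gamma_t$, possibly zero.

When $S_t=0$ we set $\tilde\pi_t=1$, $\tilde G_t=0$ and $x_t=0$. We also set $\tilde G_{k+1}=0$. The approximation errors $a_t,b_t\ge0$ are defined by
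$$
\begin{aligned}
a_t^2&=\min_\alpha\big\{\|1/\pi_t-1/\tilde\pi_t-x_t^\top\alpha\|^2+\alpha^\top\Gamma_t\alpha\big\},\\
b_t^2&=\min_\beta\big\{\|G_t-\tilde G_t-x_t^\top\beta\|^2+\beta^\top\Gamma_t\beta\big\}.
\end{aligned}\tag{1}
$$
Put $\bar a_t=\sum_{s\le t}a_s$, with $\bar a_0=0$.

The quantities in (1) never exceed the estimation errors of the pilots. With trivial pilots and $\Gamma_t=0$, the equality $a_t=0$ says that the odds of leaving are linear in $x_t$. Likewise, $b_t=0$ says that $G_t$ is linear in $x_t$.

**Assumption 1 (Bounded attrition).** There are numbers $\lambda_t>0$ with $\sum_t\lambda_t\le\Lambda$ such that $1/\pi_t$ and $1/\tilde\pi_t$ lie in $[1,1+\lambda_t]$ almost surely. Moreover, $|\tilde G_t|\le M$ for a known constant $M\ge2e^\Lambda$.

**Assumption 2 (Leverage).** Each matrix $E(x_tx_t^\top)+\Gamma_t$ is invertible, and for some $p\ge1$,
$$
x_t^\top\{E(x_tx_t^\top)+\Gamma_t\}^{-1}x_t\le p\quad\text{almost surely, for all }t.
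$$

For fixed $k$, Assumption 1 is the usual condition of bounded weights and bounded fits. In Assumption 2, bounded features with a well-conditioned Gram matrix give $p$ of the order of their number. The penalty $\Gamma_t=p^{-1}\sup|x_t|^2\,I$ makes the assumption hold for every covariate distribution.

### 2.4 Sequentially Reweighted Estimator

Choose an integer $m\ge1$. Divide the subjects into three folds, indexed by $v$ modulo 3, and divide each fold into $2m$ batches of equal size. We take $n$ to be a multiple of $6m$, discarding fewer than $6m$ subjects if necessary. Let $\mathbb P_v$ and $\mathbb P_{v,l}$ denote averages over fold $v$ and over its batch $l$. Write $[y]$ for $y$ truncated to $[-M,M]$.

Start from $\hat W_0=1$. At visit $t$, dropping the subscript $t$, put
$$
\Sigma_{v,l}=\mathbb P_{v,l}(xx^\top)+\Gamma,\qquad \Sigma_v^+=\mathbb P_v(Jxx^\top)+\Gamma ,
$$
and perform three steps. A generalized inverse is used if a matrix is singular.

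1. **Fit.** In fold $v$, start from $\alpha_0=0$ and make one pass through the batches:
$$
\alpha_l=\alpha_{l-1}+\Sigma_{v,l}^{-1}\Big(\mathbb P_{v,l}\big\{x(1-J/\tilde\pi-Jx^\top\alpha_{l-1})\big\}-\Gamma\alpha_{l-1}\Big).
$$
Set $\hat\alpha_v=m^{-1}\sum_{l=m+1}^{2m}\alpha_l$.

2. **Reweight.** For a subject in fold $v$, let $\hat r=1/\tilde\pi+x^\top\hat\alpha_{v+1}$ and
$$
\delta=J\big\{\hat W_{t-1}+[\hat W_{t-1}](\hat r-1)\big\}-\hat W_{t-1}.
$$

3. **Rebalance.** For a subject in fold $v$, set
$$
\hat W_t=\hat W_{t-1}+\delta-Jx^\top(\Sigma_v^+)^{-1}\mathbb P_{v+1}(x\delta).
$$

The estimator is
$$
\hat\psi=\mathbb P_n\Big\{\tilde G_1+\sum_{t=1}^k\hat W_t\,(N_t+\tilde G_{t+1}-\tilde G_t)\Big\}.\tag{2}
$$

Step 1 uses the iterate averaging of Polyak and Juditsky (1992). Its products of matrices from distinct batches play the role of the higher-order terms of Robins et al. (2008). The use of separate folds for separate nuisance components follows Newey and Robins (2018). Step 3 is related to redistribution to the right (Efron, 1967) and to dynamic covariate balancing (Viviano and Bradic, 2021). It passes each fold's imbalance to the one fold that had no part in creating it at that visit, so the noise keeps conditional mean zero.

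### 2.5 Properties of the Estimator

Let $\mathcal N$ be the observable event that no weight is truncated, meaning $|\hat W_t|\le M$ for all subjects and all $t<k$. Define
$$
r_n=\frac1{\sqrt n}\bigg\{\sqrt{\frac pn}+\bar a_k+\Big(\sum_{t=1}^k\lambda_tb_t^2\Big)^{1/2}\bigg\}.
$$

**Theorem 1.** *There are constants $c_0,C>0$, depending only on $\Lambda$ and $M$, with the following property. Suppose Assumptions 1 and 2 hold, and that*

1. *$(1+1/\lambda_t)^m\ge n^2$ for every $t$;*
2. *$p\,m\log(nk)\le c_0n$.*

*Then there is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-1/n$ such that:*

*(a) The remainder satisfies*
$$
E\big(|\hat\psi-\psi-\mathbb P_n\varphi|\,1_{\mathcal E}\big)\le C\Big\{\sum_{t=1}^ka_tb_t+\sum_{t=1}^k\lambda_t\bar a_{t-1}b_t+r_n\Big\}.
$$

*(b) When no weight is truncated, the second sum is absent:*
$$
E\big(|\hat\psi-\psi-\mathbb P_n\varphi|\,1_{\mathcal E\cap\mathcal N}\big)\le C\Big\{\sum_{t=1}^ka_tb_t+r_n\Big\}.
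$$

*(c) Suppose every $\Gamma_t=0$ and every $x_t$ consists of the indicators of a partition of the at-risk histories. If $M$ exceeds a constant depending only on $\Lambda$, then $\Pr(\mathcal N)\ge1-2/n$.*

Condition 1 always holds with $m=\lceil2(1+\Lambda)\log n\rceil$. Hence $p$ may be of order $n/\log^2n$ whenever $k$ is at most polynomial in $n$.

More is possible when attrition is evenly spread. Suppose $\lambda_t=\Lambda/k$ and $n^\gamma\le k\le n^{1/\gamma}$ for some $\gamma\in(0,1)$. Then $m=\lceil3/\gamma\rceil$ suffices for large $n$, and Condition 2 follows from
$$
p\le c\,n/\log n \tag{3}
$$
for a small constant $c=c(\Lambda,M,\gamma)$. This includes studies in which nobody leaves at most visits.

In the corollaries, $\Lambda$ and $M$ are fixed and all other quantities may depend on $n$.

**Corollary 1 (Efficiency).** *Under the conditions of Theorem 1, suppose that $\bar a_k\to0$, that $\sum_t\lambda_tb_t^2\to0$, and that $\sum_ta_tb_t=o(n^{-1/2})$. Suppose also that either $\Pr(\mathcal N)\to1$ or $\sum_t\lambda_t\bar a_{t-1}b_t=o(n^{-1/2})$. Then*
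$$
\sqrt n(\hat\psi-\psi)=\sqrt n\,\mathbb P_n\varphi+o_p(1).
$$
*If $\|\varphi\|$ is bounded away from zero, then $\sqrt n(\hat\psi-\psi)/\|\varphi\|$ converges to $N(0,1)$. The efficiency theorem of Shah et al. (2026, Section 2.5.2) is the special case of fixed $k$ and empty dictionaries.*

For example, if all propensity models are correct, efficiency requires only that $\max_tb_t\to0$, at any rate. If all outcome models are correct, it requires only that $\bar a_k\to0$.

For confidence intervals, one can apply (2) to a fixed number of disjoint subsamples of equal size, each satisfying Corollary 1. The estimates are independent and asymptotically normal with a common variance. Their mean is therefore efficient, and their Student interval is asymptotically valid.

**Corollary 2 (Double robustness).** *Under the conditions of Theorem 1, $\hat\psi-\psi=O_p(n^{-1/2})$ in either of the following cases.*

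*(i) For some unknown $t_0\in\{0,\dots,k\}$, we have $a_t=0$ for $t\le t_0$ and $b_t=0$ for $t>t_0$.*

*(ii) At each visit $a_t=0$ or $b_t=0$, and $\Pr(\mathcal N)\to1$, as holds for the stratified models of Theorem 1(c).*

In case (i), nothing is required of the misspecified models beyond Assumptions 1 and 2. Their population fits need not even be uniformly bounded.

Theorem 1 also applies to nonparametric models.

**Corollary 3 (No smoothness in time).** *Let Assumption 1 hold with trivial pilots, and let $k$ be at most polynomial in $n$. Suppose that, on $\{S_t=1\}$, both $(1/\pi_t-1)/\lambda_t$ and $G_t$ are functions of a known summary of $H_t$ in $[0,1]^{d_0}$. Suppose these functions lie in fixed Hölder balls of smoothness $s_1>0$ and $s_2>0$, respectively. If $s_1+s_2>d_0/2$, there are dictionaries and penalties for which the expansion in Corollary 1 holds, whatever the distribution of the covariates.*

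The functions at different visits may be unrelated. Even for one visit, $\sqrt n$-consistency is impossible when $s_1+s_2<d_0/2$ (Robins et al., 2009).

## 3 Limits of Estimation in Long Follow-up

In this section the pilots are trivial and $\Gamma_t=0$. Given dictionaries, call a distribution *admissible* if it satisfies Assumption 1 with $\lambda_t=3/k$ and Assumption 2 with leverage bound $p$. Infima are over all estimators.

The first result shows that the order in (3) is sharp, even when every model is correct.

**Theorem 2.** *There is a universal constant $C_0$ such that, for any sequence $k$ and any $p$ with $C_0n/\log n\le p\le n$, there are dictionaries for which*
$$
\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_P\ P\big(|\check\psi-\psi|\ge n^{-1/4}\big)\ge\tfrac12 .
$$
*The supremum is over admissible distributions with $a_t=b_t=0$ for all $t$.*

The second result concerns the link function. By Corollary 2, correct linear models for the odds of leaving give $\sqrt n$-consistency with unrestricted outcome regressions. Correct linear models for the *log* odds do not.

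**Theorem 3.** *Fix $\gamma\in(0,1/2)$, and suppose that $n^{2\gamma}\le p\le n$ and $kp\ge n^{1+2\gamma}$. There are dictionaries with at most $p$ features, and a constant $c=c(\gamma)>0$, for which*
$$
\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup_P\ P\Big(|\check\psi-\psi|\ge c\sqrt{p/n^{1+\gamma}}\Big)\ge\tfrac12 .
$$
*The supremum is over admissible distributions in which $\operatorname{logit}\pi_t$ is linear in $x_t$ on $\{S_t=1\}$ for every $t$.*

The error in Theorem 3 is at least of order $n^{-1/2+\gamma/2}$. To see the contrast, take $k=p=n^{0.6}$ and leave the outcome regressions unrestricted. With linear odds, estimator (2) converges at rate $n^{-1/2}$. With linear log odds, no estimator converges uniformly at rate $n^{-0.21}$.

## 4 Discussion

Efficient estimation of the cumulative incidence under a DTR does not require an accurate fit at any individual visit. With linear working models, what limits estimation is the dimension per visit. With logistic propensity models and unrestricted outcome regressions, the total dimension matters as well.

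The results have several limitations. For fixed $k$, the dimensions in Theorems 1 and 2 differ by a factor $\log n$. For general dictionaries we have removed the second sum in Theorem 1(a) only on the event $\mathcal N$, and we do not know whether it can always be removed. Assumption 1 keeps cumulative attrition bounded, so it excludes regimes followed by a vanishing fraction of the cohort. Finally, the weights can be negative, the constants have not been optimized, and we have not studied the estimator numerically.

---

# SUPPLEMENTARY MATERIAL

## S.1 Conventions and Preliminary Facts

### S.1.1 Conventions

In Sections S.1–S.3, $C$ and $c$ are positive constants that depend only on $\Lambda$ and $M$ and may change between occurrences. For a random vector $y$ indexed by subjects, put $\|y\|_*=(E\,\mathbb P_ny^2)^{1/2}$. Define
$$
\epsilon=\frac1{4(1+\Lambda)},\qquad \xi_t=1-\frac{J_t}{\pi_t},\qquad \Pi_t=\prod_{s\le t}\pi_s^{-1}\in[1,e^\Lambda].
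$$

When its matrices are invertible, the procedure is unchanged by an invertible linear transformation of $x_t$ with the corresponding transformation of $\Gamma_t$. We may therefore assume that $E(x_tx_t^\top)+\Gamma_t=I$. Then $|x_t|^2\le p$ and $\Gamma_t\preceq I$.

Let $\mathcal F_t$ be generated by the histories $H_t$ of all subjects. Let $\mathcal F_t^+$ contain in addition all their indicators $J_t$. We omit $t$ when discussing a single visit.

### S.1.2 Basic Facts

**(P1) Conditional independence.** Given $\mathcal F_t$, the indicators $J_{t,i}$ are independent across subjects. Each $\xi_{t,i}$ has conditional mean zero, conditional variance $1/\pi_{t,i}-1\le\lambda_t$, and absolute value at most $1+\Lambda$. Given $\mathcal F_t^+$, the variables $\Delta_{t,i}$ are independent with mean zero. They are $\mathcal F_{t+1}$-measurable.

**(P2) Outcome increments.** For each subject and each $t$,
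$$
\Big|\sum_{s\ge t}\Delta_s\Big|\le1,\qquad E\Big(\sum_{s\ge t}\Delta_s^2\,\Big|\,\mathcal F_t^+\Big)\le1,\qquad|\varphi|\le1+e^\Lambda .
$$

*Proof.* Let $s_0$ be the visit at which $J_{s_0}=0$, or $k+1$ if there is none. Then $\Delta_s=0$ for $s\ge s_0$. For $t<s_0$, the first sum telescopes to $\sum_{t\le s<s_0}N_s+G_{s_0}-G_t$. Both $\sum_{t\le s<s_0}N_s+G_{s_0}$ and $G_t$ lie in $[0,1]$, which gives the first bound. The second follows from orthogonality of martingale differences. For the third, $W_s\Delta_s=\Pi_s\Delta_s$ and $\Pi_s$ is nondecreasing, so summation by parts applies. ∎

**(P3) Linear forms in the staying indicators.** Reveal the indicators at visit $t$ in a fixed order. Suppose each $c_i$ is square integrable and is determined by $\mathcal F_t$ and the indicators revealed before $J_i$. Then $\sum_ic_i\xi_i$ has conditional mean zero given $\mathcal F_t$, and
$$
E\Big(\sum_ic_i\xi_i\Big)^2\le\lambda_tE\sum_ic_i^2 .
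$$
If also $\max_i|c_i|\le h$ and $\sum_ic_i^2\le h$ for a constant $h$, then
$$
E\big(e^{z\sum_ic_i\xi_i}\mid\mathcal F_t\big)\le e^{z^2\lambda_th}\qquad\text{whenever }|z|h(1+\Lambda)\le1 .
$$

*Proof.* The summands are martingale differences by (P1). Since $e^y\le1+y+y^2$ for $|y|\le1$, the partial products of $\exp(zc_i\xi_i-z^2\lambda_tc_i^2)$ form a supermartingale. ∎

**(P4) Gram matrices.** Let $\Sigma^-_{v,l}=\mathbb P_{v,l}\{(1-J)xx^\top\}$. Let $\mathcal E$ be the event that, at all visits and in all batches,
$$
\|\Sigma_{v,l}-I\|\le\epsilon\qquad\text{and}\qquad\|\Sigma^-_{v,l}\|\le1-3\epsilon.\tag{S1}
$$
If $c_0$ is small enough, then $\Pr(\mathcal E)\ge1-1/n$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $q\times q$ matrices $K_i$ of norm at most $R$, with $\sigma^2=\|\sum_iEK_i^2\|$, it gives
$$
\Pr\Big(\Big\|\sum_iK_i\Big\|\ge u\Big)\le2q\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
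$$
Apply this to the centered versions of $xx^\top$ and $(1-J)xx^\top$ in one batch. Here $q\le n$, $R=p$ and $\sigma^2\le pn/(6m)$. We have $E\Sigma_{v,l}=I$ and
$$
E\Sigma_{v,l}^-\preceq\frac{\Lambda}{1+\Lambda}I=(1-4\epsilon)I.
$$
A union bound gives $\Pr(\mathcal E^c)\le24mkn\exp\{-n\epsilon^2/(18mp)\}$. This is at most $1/n$ by Condition 2. ∎

## S.2 Representation of the Estimator

Fix a visit. Let $\alpha^\circ$ and $\beta^\circ$ attain the minima in (1), with residuals
$$
e=1/\pi-1/\tilde\pi-x^\top\alpha^\circ,\qquad f=G-\tilde G-x^\top\beta^\circ .
$$
Then $\|e\|$ and $|\Gamma\alpha^\circ|$ are at most $a_t$, while $\|f\|$ and $|\Gamma\beta^\circ|$ are at most $b_t$. Also $\alpha^\circ=E\{x(1/\pi-1/\tilde\pi)\}$, so $|\alpha^\circ|\le\lambda_t$.

In fold $v$, with empty products equal to $I$, define
$$
T_l=\Sigma_{v,l}^{-1}\Sigma_{v,l}^-,\qquad B_l=\frac1m\sum_{j=\max(l,m+1)}^{2m}T_j\cdots T_{l+1}\,\Sigma_{v,l}^{-1},
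$$
$$
\nu_v=\sum_{l=1}^{2m}B_l\,\mathbb P_{v,l}(x\xi),\qquad
\theta_v=\sum_{l=1}^{2m}B_l\{\mathbb P_{v,l}(Jxe)-\Gamma\alpha^\circ\}-\frac1m\sum_{j=m+1}^{2m}T_j\cdots T_1\alpha^\circ .
$$
For a subject in fold $v$, and any $y\in\mathbb R^n$, define
$$
\begin{aligned}
\eta&=Jx^\top\nu_{v+1}-\xi, &\qquad Qy&=Jx^\top(\Sigma_v^+)^{-1}\mathbb P_{v+1}(xy),\\
\zeta&=x^\top\theta_{v+1}-e, & \bar g&=f-x^\top(\Sigma_{v-1}^+)^{-1}\{\mathbb P_{v-1}(Jxf)-\Gamma\beta^\circ\}.
\end{aligned}
$$
Finally, put $w_t=[\hat W_{t-1}]$, $V_t=\hat W_{t-1}-w_t$ and $D_t=\hat W_t-W_t$.

**Lemma 1.** *On $\mathcal E$,*
$$
\delta=w\eta+wJ\zeta-(1-J)V,\qquad\hat W_t=\hat W_{t-1}+\delta-Q\delta,\tag{S2}
$$
*and*
$$
\hat\psi-\psi-\mathbb P_n\varphi=\sum_t\mathbb P_n(D_t\Delta_t)+\sum_t\mathbb P_n(\delta_t\bar g_t).\tag{S3}
$$

*Proof.* Since $1-J/\tilde\pi-Jx^\top\alpha^\circ=\xi+Je$, Step 1 gives
$$
\alpha_l-\alpha^\circ=T_l(\alpha_{l-1}-\alpha^\circ)+\Sigma_{v,l}^{-1}\{\mathbb P_{v,l}(x\xi)+\mathbb P_{v,l}(Jxe)-\Gamma\alpha^\circ\}.
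$$
Iterating and averaging yields $\hat\alpha_v=\alpha^\circ+\nu_v+\theta_v$. Hence $J\hat r-1=\eta+J\zeta$. Step 2 can be written as $\delta=w(J\hat r-1)-(1-J)V$, which proves (S2).

Let $g_t=G_t-\tilde G_t$. Because $\hat W_t=0$ when $J_t=0$, summation by parts in (2) gives
$$
\hat\psi=\mathbb P_n\Big(G_1+\sum_t\hat W_t\Delta_t\Big)+\sum_t\mathbb P_n\{(\hat W_t-\hat W_{t-1})g_t\}.
$$
Put $\beta_v=(\Sigma_v^+)^{-1}\mathbb P_v(Jxg)$. Then $\mathbb P_v(g\,Q\delta)=\mathbb P_{v+1}(\delta\,x^\top\beta_v)$. Substituting $g=f+x^\top\beta^\circ$ shows that $g-x^\top\beta_{v-1}=\bar g$ on fold $v$. Therefore $\mathbb P_n\{(\delta-Q\delta)g\}=\mathbb P_n(\delta\bar g)$, which proves (S3). ∎

Conditioning on $\mathcal E$ would destroy the independence in (P1). We instead modify the quantities above outside $\mathcal E$, as follows.

- If the first inequality in (S1) fails for some batch at visit $t$, set $\nu_v$, $\zeta$, $Q$ and $\bar g$ to zero at that visit, so that $\eta=-\xi$. This is an $\mathcal F_t$-measurable decision.
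- Otherwise, replace $\Sigma^-_{v,l}$ by zero in each batch where the second inequality fails. Use the resulting matrices in $T_l$ and in $\Sigma_v^+=(2m)^{-1}\sum_l(\Sigma_{v,l}-\Sigma_{v,l}^-)$. Each replacement depends only on its own batch.

From now on, the symbols refer to these modified quantities, and $\delta$ and $\hat W_t$ are *defined* by (S2). They agree with the original quantities on $\mathcal E$. It thus suffices to bound the modified right side of (S3).

The modified $\hat W_t$ is $\mathcal F_t^+$-measurable. It also vanishes once a subject has left: $J=0$ gives $\delta=-\hat W_{t-1}$ and $Q\delta=0$ for that subject, and afterwards $x=0$.

## S.3 Asymptotic Results

The first lemma concerns one visit. The second controls the weights over all of follow-up.

**Lemma 2.** *At each visit:*

*(i) $\mathbb P_n(Qy)^2\le C\,\mathbb P_ny^2$ for all $y\in\mathbb R^n$.*

*(ii) For every vector $u$, we can write $u^\top\nu_v=\sum_ic_i\xi_i$, where the sum is over fold $v$ and*
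$$
\max_i|c_i|\le C|u|\sqrt p/n,\qquad\sum_ic_i^2\le C|u|^2/n .
$$
*The coefficient $c_i$ is determined by $u$, by $\mathcal F_t$, and by the indicators in the batches of fold $v$ after the batch of $i$.*

*(iii) $\|\zeta\|_*\le C(a_t+\lambda_t/n)$ and $\|\bar g\|_*\le Cb_t$.*

*Proof.* We may work on the $\mathcal F_t$-measurable event where the first inequality in (S1) holds in all batches, since the quantities to be bounded vanish otherwise. Every batch or fold average $\mathbb P'$ then satisfies
$$
\mathbb P'(x^\top u)^2\le2|u|^2,\qquad|\mathbb P'(xy)|^2\le2\,\mathbb P'y^2 .\tag{S4}
$$
Also $\Sigma_v^+\succeq2\epsilon I$. These bounds give (i) and the bound on $\bar g$.

Next, $\|T_l\|\le(1-3\epsilon)/(1-\epsilon)<1$. Summing a geometric series gives $\|B_l\|\le C/m$. For $i$ in batch $l$, take $c_i=(6m/n)u^\top B_lx_i$. Part (ii) follows from $|x_i|\le\sqrt p$ and (S4).

The modification only decreases $\Sigma_{v,l}^-$. Hence
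$$
E(\Sigma_{v,l}^-\mid\mathcal F_t)\preceq\frac{(1+\epsilon)\lambda_t}{1+\lambda_t}I,\qquad(\Sigma_{v,l}^-)^2\preceq(1-3\epsilon)\Sigma_{v,l}^- .
$$
It follows that, for fixed $u$,
$$
E(|T_lu|^2\mid\mathcal F_t)\le\frac{(1-3\epsilon)(1+\epsilon)}{(1-\epsilon)^2}\,\frac{\lambda_t}{1+\lambda_t}|u|^2\le\frac{\lambda_t}{1+\lambda_t}|u|^2 .
$$
The $T_l$ are conditionally independent. By Condition 1, for every $j\ge m$,
$$
E(|T_j\cdots T_1\alpha^\circ|^2\mid\mathcal F_t)\le\lambda_t^2/n^2 .
$$
By (S4), the first sum in $\theta_v$ has norm at most $Cm^{-1}\sum_l\{(\mathbb P_{v,l}e^2)^{1/2}+a_t\}$. Its root mean square is therefore at most $Ca_t$. Applying (S4) to $x^\top\theta_{v+1}$ gives the bound on $\zeta$. ∎

**Lemma 3.** *For every $t$,*
$$
\|V_t\|_*\le C(\bar a_{t-1}+1/n),\qquad\Big\|\max_{s\le k}|D_s|\Big\|_*\le C\big(\sqrt{p/n}+\bar a_k\big).
$$

*Proof.* Rearranging (S2) gives
$$
D_t=\frac{J_t}{\pi_t}D_{t-1}+\mu_t+\rho_t+\rho_t',
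$$
where
$$
\begin{aligned}
\mu&=w(\eta+\xi)-Q(w\eta),\\
\rho&=wJ\zeta-Q(wJ\zeta)+Q\{(1-\pi)V\}-J(1/\pi-1)V,\\
\rho'&=Q\{(\pi-J)V\}.
\end{aligned}
$$
Define
$$
\Xi_t=\sum_{s\le t}\frac{\mu_s}{\Pi_s},\qquad R_t=\sum_{s\le t}\frac{\rho_s+\rho_s'}{\Pi_s}.
$$
For a subject who has not left by visit $t$, we have $D_t=\Pi_t(\Xi_t+R_t)$. For any other subject, $D_t=0$. Since $W_t\le e^\Lambda$ and $M\ge2e^\Lambda$,
$$
|D_t|\le e^\Lambda(|\Xi_t|+|R_t|),\qquad|V_{t+1}|\le e^\Lambda\{(|\Xi_t|-1)_++|R_t|\}.\tag{S5}
$$

*The process $\Xi$.* At a visit where the first modification applies, $\mu=0$. Otherwise, for subject $j$ in fold $v$,
$$
\mu_j=J_jx_j^\top\Big\{w_j\nu_{v+1}+(\Sigma_v^+)^{-1}\mathbb P_{v+1}(wx\xi)-(\Sigma_v^+)^{-1}\mathbb P_{v+1}(wJxx^\top)\,\nu_{v+2}\Big\}.
$$
Reveal fold $v$ first, then fold $v+1$, then fold $v+2$. Within each fold, reveal the batches in decreasing order. By Lemma 2(ii), (S4), $|w|\le M$ and $|x_j|\le\sqrt p$, the variable $\mu_j$ has the form in (P3) with $h=Cp/n$.

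Since $\Pi_t\ge1$ is $\mathcal F_t$-measurable, $\Xi_{t,j}$ is a martingale in $t$. Doob's inequality gives
$$
E\max_t\Xi_{t,j}^2\le Cp/n.\tag{S6}
$$
For $|z|\le cn/p$, the process $\exp\{z\Xi_{t,j}-Cz^2(p/n)\sum_{s\le t}\lambda_s\}$ is a supermartingale. Take $z=\pm c'n/p$ with $c'$ small and apply the maximal inequality. For $u\ge1$,
$$
\Pr\Big(\max_t|\Xi_{t,j}|\ge u\Big)\le2e^{-c'nu/(2p)}\le2n^{-4u},\tag{S7}
$$
where the last step uses Condition 2 with $c_0$ small. Integrating gives $\|(\max_t|\Xi_t|-1)_+\|_*\le Cn^{-2}$.

*The process $R$.* Let $\kappa_t=\|V_t\|_*$. Lemma 2(i) and (iii) give
$$
\|\rho_t\|_*\le C(a_t+\lambda_t/n+\lambda_t\kappa_t),\qquad\|\rho_t'\|_*^2\le C\lambda_t\kappa_t^2 .
$$
For a subject in fold $v$, $\rho'$ is linear in the centered indicators of fold $v+1$. Its coefficients are determined by $\mathcal F_t$ and fold $v$. Thus $E(\rho_t'\mid\mathcal F_t)=0$.

Apply Minkowski's inequality to the terms $\rho_s$ and Doob's inequality to the terms $\rho_s'$. Using $\sum_s\lambda_s\kappa_s\le(\Lambda\sum_s\lambda_s\kappa_s^2)^{1/2}$, we obtain
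$$
\Big\|\max_{s\le t}|R_s|\Big\|_*\le C(\bar a_t+1/n)+C\Big(\sum_{s\le t}\lambda_s\kappa_s^2\Big)^{1/2}.\tag{S8}
$$
Together with (S5), this yields
$$
\kappa_{t+1}^2\le C(\bar a_t+1/n)^2+C\sum_{s\le t}\lambda_s\kappa_s^2,\qquad\kappa_1=0 .
$$
The sequence $\bar a_t$ is nondecreasing, so the discrete Gronwall inequality gives $\kappa_{t+1}^2\le Ce^{C\Lambda}(\bar a_t+1/n)^2$. This is the first claim. The second follows from (S5), (S6) and (S8). ∎

**Proof of Theorem 1.** By (S2), the right side of (S3) is $\mathcal T_1+\mathcal T_2+\mathcal T_3-\mathcal T_4$, where
$$
\begin{aligned}
\mathcal T_1&=\sum_t\mathbb P_n(D_t\Delta_t),&\qquad\mathcal T_2&=\sum_t\mathbb P_n(w_t\eta_t\bar g_t),\\
\mathcal T_3&=\sum_t\mathbb P_n(w_tJ_t\zeta_t\bar g_t),&\mathcal T_4&=\sum_t\mathbb P_n\{(1-J_t)V_t\bar g_t\}.
\end{aligned}
$$

*First term.* By (P1), $E\mathcal T_1^2=n^{-1}E\,\mathbb P_n\sum_tD_t^2\Delta_t^2$. Let $D_t^*=\max_{s\le t}D_s^2$, with $D_0^*=0$. This variable is $\mathcal F_t^+$-measurable, so (P2) gives, for each subject,
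$$
E\sum_tD_t^2\Delta_t^2\le E\sum_s(D_s^*-D_{s-1}^*)\sum_{t\ge s}\Delta_t^2\le ED_k^* .
$$
By Lemma 3, $E|\mathcal T_1|\le Cn^{-1/2}(\sqrt{p/n}+\bar a_k)$.

*Second term.* At a given visit,
$$
\mathbb P_v(w\eta\bar g)=-\mathbb P_v(w\bar g\xi)+\mathbb P_v(wJ\bar gx)^\top\nu_{v+1}.
$$
On fold $v$, the values of $\bar g$ are determined by $\mathcal F_t$ and fold $v-1$. Reveal the folds in the order $v-1,v,v+1$, with batches in decreasing order. By (S4) and Lemma 2(ii), the display has the form in (P3) with $\sum_ic_i^2\le C\,\mathbb P_v\bar g^2/n$.

It therefore has conditional mean zero and second moment at most $C\lambda_tb_t^2/n$. Contributions from different visits are orthogonal, so
$$
E\mathcal T_2^2\le Cn^{-1}\sum_t\lambda_tb_t^2 .
$$

*Third term.* The Cauchy–Schwarz inequality and Lemma 2(iii) give
$$
E|\mathcal T_3|\le C\sum_t(a_t+\lambda_t/n)b_t .
$$

*Fourth term.* Given $\mathcal F_t$, the variable $\bar g_i$ is independent of $J_i$, and $1-\pi_i\le\lambda_t$. By Lemmas 2 and 3,
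$$
E|\mathcal T_4|\le\sum_t\lambda_t\|V_t\|_*\|\bar g_t\|_*\le C\sum_t\lambda_t(\bar a_{t-1}+1/n)b_t .
$$

Since $b_t\le1+M$ and $r_n\ge1/n$, the four bounds prove (a). On $\mathcal E\cap\mathcal N$, every $V_t$ is zero and hence $\mathcal T_4=0$. This proves (b).

For (c), all the matrices $\Sigma_{v,l}$, $\Sigma_v^+$, $T_l$ and $B_l$ are diagonal. Suppose the first inequality in (S1) holds in all batches at a visit. For a diagonal matrix $B$ and a batch or fold average $\mathbb P'$, we then have
$$
|x_j^\top B\,\mathbb P'(xy)|\le2\|B\|\max_i|y_i| .
$$
Moreover, $x^\top\alpha^\circ$ is a stratum mean of $1/\pi-1/\tilde\pi$. Hence $|e|\le2\lambda_t$ and $|x^\top T_l\cdots T_1\alpha^\circ|\le\lambda_t$. Consequently, at every visit,
$$
\max_i|\zeta_i|\le C_1\lambda_t,\qquad\max_i|(Qy)_i|\le C_1\max_i|y_i|,
$$
where $C_1$ depends only on $\Lambda$.

By (S7), $\max_{t,j}|\Xi_{t,j}|\le1$ with probability at least $1-1/n$. Work on this event and let $M_t=\max_j|\hat W_{t,j}|$. If $M_s\le M$ for all $s<t$, then $V_s=0$ for all $s\le t$, and (S5) gives
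$$
M_t\le2e^\Lambda+C_2\sum_{s\le t}\lambda_sM_{s-1},\qquad C_2=e^\Lambda C_1(1+C_1).
$$
Gronwall's inequality then gives $M_t\le2e^{\Lambda+C_2\Lambda}$. If $M$ is at least this constant, induction on $t$ shows that no weight is truncated. Intersecting with $\mathcal E$ proves (c). ∎

**Proof of Corollary 1.** Condition 2 implies $p/n\to0$, so $r_n=o(n^{-1/2})$. Theorem 1 and Markov's inequality give the expansion. By (P2), $\varphi$ is uniformly bounded, so the Lindeberg central limit theorem applies.

Now fix $k$ and consider the four conditions of Shah et al. (2026). Their Conditions 2 and 3 bound the true and estimated weights and, by backward induction, the functions $\tilde G_t$. Thus Assumption 1 holds with constant $\lambda_t$ and large $M$.

With empty dictionaries, take $p=1$ and $m=\lceil2(1+\Lambda)\log n\rceil$. Then $\hat W_t=\prod_{s\le t}J_s/\tilde\pi_s\le e^\Lambda$, so $\mathcal N$ always holds and (2) is their estimator. Discarding $O(\log n)$ subjects changes this bounded average by $O(\log n/n)$.

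Their Condition 4 gives $\sum_ta_tb_t=o_p(n^{-1/2})$. Their Condition 1 gives $b_t=o_p(1)$ and $\|\hat W_t-W_t\|=o_p(1)$. On $\{S_t=J_t=1\}$,
$$
1/\tilde\pi_t-1/\pi_t=\hat W_t/\hat W_{t-1}-W_t/W_{t-1},
$$
and all four weights lie in $[1,M]$. Since $\pi_t$ is bounded below, $a_t=o_p(1)$. Applying Theorem 1(b) conditionally on the training sample gives their conclusion. ∎

**Proof of Corollary 2.** We always have $a_t\le\lambda_t$ and $b_t\le1+M$. Hence $r_n=O(n^{-1/2})$. Also $\mathbb P_n\varphi=O_p(n^{-1/2})$ by (P2). In case (i), both sums in Theorem 1(a) vanish. In case (ii), the sum in Theorem 1(b) vanishes. ∎

**Proof of Corollary 3.** Replacing each $s_i$ by $\min(s_i,d_0/2)$ preserves $s_1+s_2>d_0/2$. For each dyadic cube of side $2^{-j}$, $0\le j\le j_n$, include the monomials of degree at most $d_0/2$, rescaled to that cube and set to zero outside it. Choose $2^{j_nd_0}\asymp n$ so that there are at most $n$ features. Then $|x|^2=O(\log n)$.

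With $\Gamma=n^{-1}(\log n)^4I$, Assumption 2 holds with $p=O(n/\log^3n)$. For $m=\lceil2(1+\Lambda)\log n\rceil$, both conditions of Theorem 1 hold for large $n$.

A function of smoothness $s\le d_0/2$ is within $O(2^{-js})$ of its Taylor polynomial on each cube of level $j$. Telescoping these polynomials gives a dictionary approximation with uniform error $O(n^{-s/d_0})$ and level-$j$ coefficients of order $2^{-js}$. Its squared coefficient norm is of order at most
$$
\sum_{j\le j_n}2^{j(d_0-2s)}=O(n^{1-2s/d_0}\log n).
$$
Hence, uniformly in $t$,
$$
a_t=O(\lambda_tn^{-s_1/d_0}\log^{5/2}n),\qquad b_t=O(n^{-s_2/d_0}\log^{5/2}n).
$$
Both sums in Theorem 1(a) are $o(n^{-1/2})$, and Corollary 1 applies. ∎

## S.4 Lower Bounds

In both constructions everyone follows the regime, so leaving means being censored. There are no competing events, and the event of interest can occur only at time $k$. Symbols introduced in each proof are local to it, and $n$ is taken large.

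### S.4.1 The Dimension per Visit

We use moment matching, as in Wu and Yang (2016) and, for causal effects with discrete covariates, Zeng et al. (2024).

**Proof of Theorem 2.** Let $q=\lfloor p/4\rfloor$. The only covariate is $X_0$, uniform on $\{1,\dots,q\}$. Every dictionary consists of the indicators of its values. Assign to stratum $j$ the parameter
$$
\vartheta_j=\tfrac12+\tfrac14\cos u_j .
$$
A subject in this stratum is censored at visit $t$ with unconditional probability $(1-\vartheta_j)/k$. If never censored, the subject has the event with probability $1/(8\vartheta_j)$.

The odds of leaving are at most $(1-\vartheta_j)/(k\vartheta_j)\le3/k$, and the leverage is at most $4q\le p$. Every function of the stratum is linear in the dictionary. The distribution is therefore admissible, with $a_t=b_t=0$ and
$$
\psi=\frac1q\sum_{j=1}^q\frac1{2(2+\cos u_j)} .
$$

Let $L=\lfloor(\log n)/6\rfloor$. Under two priors, draw the $u_j$ independently from the densities $(1\pm\cos Lu)/(2\pi)$ on $[0,2\pi]$. The priors give the same expectation to every polynomial in $\vartheta_j$ of degree less than $L$.

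Within a stratum, the possible records have probabilities $(1-\vartheta_j)/k$, $1/8$ and $\vartheta_j-1/8$. All are affine in $\vartheta_j$. Conditional on the stratum labels, the two mixture distributions thus coincide if each stratum has fewer than $L$ subjects. Their total variation distance is at most
$$
q\Big(\frac{en}{qL}\Big)^L\le n\Big(\frac{35e}{C_0}\Big)^{(\log n)/7}\le\frac1n
$$
for $C_0\ge35e^{15}$. Here we used $q\ge p/5$ and $L\ge(\log n)/7$.

With $\varrho=2-\sqrt3$, the Poisson kernel expansion is
$$
\frac1{2+\cos u}=\frac1{\sqrt3}\Big\{1+2\sum_{l\ge1}(-\varrho)^l\cos lu\Big\}.
$$
The prior means of $\psi$ therefore differ by $\varrho^L/\sqrt3\ge n^{-0.22}/\sqrt3$. The prior standard deviations are at most $q^{-1/2}=o(n^{-1/4})$.

Given an estimator, choose the prior whose mean is nearer to it. Under either prior, this test errs with probability at most $\Pr(|\check\psi-\psi|\ge n^{-1/4})+o(1)$. The two error probabilities sum to at least $1-1/n$, which proves the theorem. ∎

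### S.4.2 Logistic Propensity Models

The exponential in the odds creates high-order interactions among the features, and we make the outcome depend on those interactions. The distance between the resulting mixtures is bounded by the second moment method (Ingster and Suslina, 2003).

**Proof of Theorem 3.** *Construction.* Put
$$
D=\lceil4/\gamma\rceil,\qquad q=\lfloor p/(6D)\rfloor,\qquad L=\lceil n^{1+\gamma}/q\rceil,\qquad B=\lfloor k/L\rfloor .
$$
For large $n$, we have $q\ge n^\gamma$ and $n^\gamma\le L\le\min(k,n)$. Divide the first $LB$ visits into $L$ consecutive blocks of length $B$.

At the start of block $b$, record a new covariate
$$
z_b=(j_l,\sigma_l)_{l\le D}\in(\{1,\dots,q\}\times\{-1,1\})^D .
$$
Let $\mathbb U$ denote the uniform distribution on this set, or a product of such distributions. During the block, the dictionary consists of an intercept and the $Dq$ features $\sigma_l1\{j_l=j\}$.

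The parameter is an array of signs $u=\{u_{b,l}(j)\}$. In block $b$, define
$$
y_l=\sigma_lu_{b,l}(j_l),\qquad o_b=\exp\Big\{\frac1D\sum_l(y_l-1)\Big\},\qquad f_b=\prod_ly_l,\qquad w_b=\Big(1+\frac{o_b}k\Big)^B .
$$
Draw $z_b$ independently of the past, with density $w_b/\bar w$ relative to $\mathbb U$, where $\bar w=\mathbb U(w_b)$. Under $\mathbb U$ the $y_l$ are independent uniform signs, so $\bar w$ does not depend on $u$.

At each visit in block $b$, censor with odds $o_b/k\le1/k$. At the remaining $k-LB$ visits, use odds $1/k$ and an intercept-only dictionary. Every propensity score is then logistic in its dictionary.

The probability of drawing a value $z_b$ and staying through block $b$ is its uniform probability divided by $\bar w$. In particular, it is free of $u$. At every visit, the at-risk subdistribution of the current covariate has density at least $(1+1/k)^{-k}\ge e^{-1}$ relative to $\mathbb U$. The leverage is thus at most $e(1+Dq)\le p$, and the distribution is admissible.

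Under hypotheses $+$ and $-$, an uncensored subject has the event with probability $(1\pm g_u)/2$, where
$$
g_u=\sin\Big(s\sum_{b=1}^Lf_b\Big),\qquad s=L^{-1/2}.
$$
Under an auxiliary hypothesis $0$, this probability is $1/2$. In all three cases, give $u$ the uniform prior.

*Separation.* Let $\bar f=\mathbb U(w_bf_b)/\bar w$. For integers $j\ge0$,
$$
\mathbb U(o_b^jf_b)=e^{-j}\sinh^D(j/D)\ge0 .
$$
Expand $w_b$ by the binomial theorem and retain the term $j=1$. Since $B/k\ge1/(2L)$ and $\bar w\le e$, this gives $\bar f\ge c(\gamma)/L$. Also $\mathbb U(f_b)=0$ and $1\le w_b\le e^{1/L}$, so $\bar f\le2/L$.

The g-formula integrates the $z_b$ independently against their densities $w_b/\bar w$. For every $u$, it gives
$$
\psi_\pm=\tfrac12\pm\tfrac12\operatorname{Im}\{(\cos s+\mathrm i\bar f\sin s)^L\}.
$$
The complex number has modulus at least $\cos^Ls\ge1/2$. Its argument is $L\arctan(\bar f\tan s)\asymp L^{-1/2}$. Therefore
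$$
\psi_+-\psi_-\ge c'(\gamma)\sqrt{p/n^{1+\gamma}} .\tag{S9}
$$

*Distance between the mixtures.* For each subject censored in block $b$, reveal the $D$ entries $u_{b,l}(j_l)$ selected by that subject's covariate $z_b$. Revealing information can only increase total variation distance. Let $\mathcal D$ consist of these entries together with the identities and records of all censored subjects. Its distribution is the same under the three hypotheses.

Each completed block contributes a likelihood factor free of $u$. Thus the likelihood of the censoring pattern and the censored records depends on $u$ only through the revealed entries. Given $\mathcal D$, the other entries remain independent uniform signs.

Given $\mathcal D$ and $u$, the $n'\le n$ uncensored records are independent. Their density is $1\pm(2Y_k-1)g_u$ relative to the uniform distribution, which is their law under hypothesis $0$. The conditional chi-squared divergence of either mixture from hypothesis $0$ therefore satisfies
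$$
1+\chi^2=E\{1+\mathbb U(g_ug_{u'})\}^{n'}\le E\exp\{n|\mathbb U(g_ug_{u'})|\},
$$
where $u$ and $u'$ are independent draws given $\mathcal D$.

Let $f_b'$ be defined from $u'$, and put
$$
\rho_b=\mathbb U(f_bf_b')=\prod_{l=1}^D\Big\{\frac1q\sum_{j=1}^qu_{b,l}(j)u'_{b,l}(j)\Big\}.
$$
The product formula for sines gives
$$
2\,\mathbb U(g_ug_{u'})=\prod_b(\cos^2s+\rho_b\sin^2s)-\prod_b(\cos^2s-\rho_b\sin^2s).
$$
Every factor lies in $[-1,1]$, so $|\mathbb U(g_ug_{u'})|\le L^{-1}\sum_b|\rho_b|$. The $\rho_b$ are conditionally independent. Hence
$$
1+\chi^2\le\prod_{b=1}^LE\exp(n|\rho_b|/L).
$$

Set $\tau=n^{-\gamma/3}$. The number of subjects censored in any one block is binomial with mean at most $n/L\le q\tau^3$. With probability at least $1-L(e\tau^2)^{q\tau}\to1$, all these numbers are at most $q\tau$. Fix a value of $\mathcal D$ with this property.

Each average in $\rho_b$ then contains at most $q\tau$ revealed terms, and its other terms are independent signs. By Hoeffding's inequality, its absolute value exceeds $2\tau$ with probability at most $2e^{-q\tau^2/2}$. Since $|\rho_b|\le1$,
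$$
E\exp(n|\rho_b|/L)\le\exp\{n(2\tau)^D/L\}+2D\exp(q\tau^3-q\tau^2/2).
$$
Consequently,
$$
1+\chi^2\le\exp\Big\{n(2\tau)^D+2DL\exp(q\tau^3-q\tau^2/2)\Big\}\longrightarrow1,
$$
because $n\tau^D\le n^{-1/3}$, $q\tau^2\ge n^{\gamma/3}$ and $L\le n$.

Both mixtures are thus within $o(1)$ of hypothesis $0$ in total variation, and hence within $o(1)$ of each other. Under at least one of them, any estimator has error at least $(\psi_+-\psi_-)/2$ with probability at least $1/2-o(1)$. Together with (S9), this proves the theorem. ∎
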